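# Frozen Kernels with Factorial Decay Learn Reflection Groups from Data: A Sharp Rate and a Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a learner that has seen many classes in every pose recognize a new class in unseen poses? Perin and Deny (2025) argue that a frozen kernel cannot, unless the symmetry is built in or local geometry suffices. We determine how far this conclusion extends for dot-product kernels whose Taylor coefficients satisfy $a_{\ell+1}/a_\ell\asymp\ell^{-\beta}$ with $\beta>0$. The family includes the Gaussian kernel at every length scale ($\beta=1$), and each member is the tangent kernel of a two-layer network.

We study ridgeless regression on a sphere $S^{d-1}$ of fixed dimension. Each class is one orbit of an unknown finite orthogonal group, and the seeds are i.i.d. with bounded density. Each class in turn is shown in one pose, after all earlier classes have been shown in full. If the group is generated by hyperplane reflections, the output for a typical class among the first $N$ has error of exact order $N^{-\beta/(d-1)}$ at every unseen pose. For all other finite groups, no polynomial rate holds. When $\beta>1$, the error tends to zero almost surely if and only if the group is generated by reflections.

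Finally, we give one kernel, with faster decay, that achieves vanishing error in all outputs of a multiclass predictor for every finite reflection group.

## 1 Introduction

A symmetry is shared by all the classes of a dataset. Classes observed in every pose therefore carry information about the missing poses of other classes. Whether a network uses this information, without being told the group, is a basic question about learning from partial views.

Perin and Deny (2025) study this question in the kernel limit. For a group-circulant Gram matrix, they express the error at a missing pose as a ratio of inverse eigenvalues. For many orbits, they approximate the error by averaging over pairs of orbits. They conclude that success requires dense orbits and well-separated classes, and they attribute failure to the kernel being frozen.

The pairwise approximation leaves out one effect. A new class is predicted with the kernel *conditioned on all the other classes*, and this conditioned kernel is not frozen. We show that it can become invariant under the group of the data. The orbits need not become denser, and the classes may crowd arbitrarily close together.

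*For ridgeless kernels with factorial decay and random orbits on a fixed sphere, the error on a typical new class decays polynomially in the number of classes exactly when the group is generated by reflections.* Examples are the group of all coordinate permutations, the sign changes, and the dihedral groups of a plane, each in an arbitrary unknown basis. The general conclusion of Perin and Deny thus fails for the Gaussian kernel of their own case study. Our converse supports it for the translation and quarter-turn groups that they consider.

**Outline.** Section 2 reviews earlier work, and Section 3 illustrates the mechanism. Section 4 states the results and proves the simplest one. Section 5 discusses their limits. The remaining proofs are in the appendices.

## 2 Prior Work on Symmetry Transfer and Smooth Kernels

**Transfer of invariances between classes has been studied empirically** (Zhou et al., 2022; Madan et al., 2022). The closest theory is that of Perin and Deny (2025). *We apply their exact formula to the conditioned kernel, which lets us treat all orbits jointly.*

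**Kernel predictors are known to be invariant when the symmetry is supplied**, either through the kernel (Ginsbourger et al., 2013; Bietti et al., 2021) or by augmenting every training point (Gerken and Kessel, 2024). *Here the kernel is not invariant, and the class of interest is not augmented.*

**Adaptive kernels can acquire symmetries**, for example by marginal likelihood (van der Wilk et al., 2018) or, experimentally, by recursive feature learning (Tomàs et al., 2026). *We adapt no feature or hyperparameter.*

**Very smooth kernels favor polynomials of low degree.** This is well understood when the length scale diverges on a fixed dataset (Driscoll and Fornberg, 2002; Barthelmé and Usevich, 2021). The very fast decay of the Gaussian posterior variance is also known (see Karvonen and Oates, 2026). *We keep the length scale fixed and study posterior correlations, which are ratios of these very small quantities.*

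**Our algebraic tools are classical.** They are divided differences (Bernstein et al., 1973; Demazure, 1973), the theorem of Chevalley (1955), and the fact that reflections determine the second term of a Molien series (see Stanley, 1979). Bietti et al. (2021) use related counts of invariant harmonics for invariant kernels. *Our main technical step turns such counts into a comparison of random Gram determinants, accurate to a constant factor per data point.*

## 3 Illustration of the Mechanism

Consider a learner on the circle that returns the trigonometric interpolant of least degree. It sees $m$ complete two-point orbits with label $0$, and one point of a new orbit with label $1$.

If the orbits are mirror pairs $\{\theta_i,-\theta_i\}$, the interpolant is proportional to $\prod_i(\cos\theta-\cos\theta_i)$. This function is even, so the missing pose is predicted exactly.

If the orbits are half-turn pairs $\{\theta_i,\theta_i+\pi\}$, the interpolant is proportional to $\prod_i\sin(\theta-\theta_i)$. The prediction at the missing pose is $(-1)^m$ and never settles.

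The first example extends to every dimension. Let $s$ be the reflection in a hyperplane $\{\alpha_s=0\}$, where $\alpha_s$ is a linear form of norm one. Define the *divided difference*

$$\partial_sf(x)=\frac{f(x)-f(sx)}{2\alpha_s(x)} .$$

Suppose a polynomial $f$ vanishes on an $s$-invariant set that avoids the hyperplane. Then $\partial_sf$ vanishes there too and has smaller degree. A nonzero vanishing polynomial of least degree must therefore be invariant.

## 4 A Theory of Symmetry Transfer by Frozen Kernels

### 4.1 General Definitions

Let $d\ge2$ and $n=d-1$, and let $S\subset\mathbb R^d$ be the unit sphere. Let $G\subset O(d)$ be a nontrivial finite group. A *reflection* is an element whose fixed space is a hyperplane. We write $R$ for the set of reflections in $G$ and $W$ for the normal subgroup they generate.

**Definition 1 (Random orbits).** The seeds $x_1,x_2,\dots$ are i.i.d. with a bounded density on $S$. Class $m$ is the orbit $Gx_m$, and $X_m$ is the union of the first $m$ classes.

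Almost surely, all the points $gx_m$ are distinct. In particular, none is fixed by a reflection in $G$.

All our kernels have the form

$$k(x,y)=\sum_{\ell\ge0}a_\ell\,(x\cdot y)^\ell,\qquad a_\ell>0 .$$

We write $H$ for the reproducing kernel Hilbert space (RKHS) on $S$. *Kernel regression* means interpolation with least $H$-norm.

**Definition 2 (Factorial decay).** The kernel has factorial decay of exponent $\beta>0$ if $(\ell+1)^\beta a_{\ell+1}/a_\ell$ is bounded above and below by positive constants.

On the sphere, the Gaussian kernel $e^{-\tau|x-y|^2}$ equals $e^{-2\tau}e^{2\tau x\cdot y}$, so it has $\beta=1$.

A two-layer network with standard Gaussian initialization and no biases has a tangent kernel with $a_\ell=(1+\ell)\hat\phi_\ell^2$, where $\hat\phi_\ell$ are the normalized Hermite coefficients of its activation (Simon et al., 2022). Every kernel below is therefore a neural tangent kernel. The activation $\sin+\cos$ gives $\beta=1$.

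Constants $c,C>0$ may change from line to line. They depend only on $G$, $d$, the kernel and the bound on the density.

### 4.2 One-Shot Error and Spectral Error

Let $H_m\subset H$ consist of the functions vanishing on $X_{m-1}$. Its reproducing kernel $\kappa_m$ is the posterior covariance given $X_{m-1}$, and it satisfies $\kappa_m(gx,gy)=\kappa_m(x,y)$.

Let $\Sigma_m$ be the Gram matrix of $\kappa_m$ on $Gx_m$. Its diagonal entries have a common value $\sigma_m^2$. The constant vector $\mathbf 1$ is an eigenvector, whose eigenvalue we call $\lambda_{\rm inv}$.

**Proposition 3.** *Give label $0$ to $X_{m-1}$ and label $1$ to class $m$. If $x_m$ is the only observed pose of this class, the error at $gx_m$ is*

$$\varepsilon_m(g)=1-\kappa_m(x_m,gx_m)/\sigma_m^2 .$$

*If all poses but one are observed, the error at the missing pose is*

$$\varepsilon_m^{\rm sp}=\lambda_{\rm inv}^{-1}\big/\langle\lambda^{-1}\rangle ,$$

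*where the average runs over the eigenvalues of $\Sigma_m$.*

*Proof.* Both predictors are least-norm interpolants in $H_m$. The first is $\kappa_m(x_m,\cdot)/\sigma_m^2$. The second has the usual leave-one-out residual $(\Sigma_m^{-1}\mathbf 1)_z/(\Sigma_m^{-1})_{zz}$ at the missing pose $z$, and $\Sigma_m^{-1}$ has constant diagonal. ∎

The second expression is the spectral error of Perin and Deny, applied to $\Sigma_m$. We also use the mean one-shot error and the posterior variance of the orbit average:

$$\bar\varepsilon_m=\frac1{|G|}\sum_{g\in G}\varepsilon_m(g),\qquad v_m=\frac{\lambda_{\rm inv}}{|G|}=\sigma_m^2(1-\bar\varepsilon_m).$$

For other labels that are constant on classes, the predictor trained on $X_{m-1}$ is invariant. Showing it $x_m$ then multiplies its error at $gx_m$ by $\varepsilon_m(g)$.

### 4.3 A Simple Case: Decay Faster than Gaussian

**Theorem 4.** *Assume factorial decay with $\beta>1$. Almost surely, $\varepsilon_m(g)\to0$ for every $g\in W$.*

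*Proof.* The RKHS of $k$ on $\mathbb R^d$ consists of entire functions. In any orthonormal coordinates, the monomials form an orthogonal basis with

$$\|x^\gamma\|^2=\frac{\gamma!}{|\gamma|!\,a_{|\gamma|}} .$$

The space $H$ consists of the restrictions to $S$, with the norm of the least extension.

Fix $s\in R$ and take $\alpha_s$ as the first coordinate. Then $\partial_s$ lowers an odd first exponent by one and annihilates the other monomials. On homogeneous polynomials of degree $\ell+1$, this gives

$$\|\partial_s\|^2\le(\ell+1)\,a_{\ell+1}/a_\ell. \tag{1}$$

The bound tends to zero, so $\partial_s$ is compact. Composing with least extension and restriction shows that it is also compact on $H$. As in Section 3, it maps $H_m$ into $H_m$.

Almost surely, the seeds are dense in a set of positive measure. By analyticity, $\bigcap_mH_m=\{0\}$. The projections onto $H_m$ thus tend strongly to zero, and compactness gives

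$$\eta_m:=\max_{s\in R}\|\partial_s|_{H_m}\|\longrightarrow0 .$$

For $f\in H_m$ and $y\in S$, we have $|f(y)-f(sy)|\le2\eta_m\kappa_m(y,y)^{1/2}\|f\|$. Every $g\in W$ is a product of at most $|G|$ reflections, so

$$|f(y)-f(gy)|\le C\eta_m\,\kappa_m(y,y)^{1/2}\|f\| . \tag{2}$$

Take $y=x_m$ and the supremum over $\|f\|\le1$. This yields $2\sigma_m^2\varepsilon_m(g)\le C\eta_m^2\sigma_m^2$. ∎

### 4.4 The Sharp Rate, Including the Gaussian Kernel

For the Gaussian kernel, the bound (1) does not tend to zero. A finer argument nevertheless gives the exact rate for every exponent.

**Theorem 5.** *Assume factorial decay with $\beta>0$. Let $N$ be large, and let $m$ be uniform in $\{1,\dots,N\}$, independently of the seeds. For every $g\in W\setminus\{1\}$,*

$$\mathbb E\,\bigl|\log\bigl(N^{\beta/n}\,\varepsilon_m(g)\bigr)\bigr|\le C .$$

*If $G=W$, then also*

$$\mathbb E\,\bigl|\log\bigl(N^{\beta|R|/n}\,\varepsilon_m^{\rm sp}\bigr)\bigr|\le C .$$

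The proof is in Appendix C. By Markov's inequality, each error is within a factor $e^{C/\delta}$ of the stated power of $N$ with probability at least $1-\delta$. The exponent of the spectral error counts the reflections in the group.

This success is not local. The distance from $gx_m$ to the observed pose $x_m$ has a law that does not depend on $m$, whereas its distance to $X_{m-1}$ tends to zero in probability. With probability tending to one, the training point nearest to the test point has the wrong label.

### 4.5 A Lower Bound for All Other Finite Groups

**Theorem 6.** *Assume factorial decay with $\beta>0$, and suppose $G\ne W$. Almost surely, the sequence $\bar\varepsilon_m$ does not tend to zero. Moreover, for $N$ large and $m$ uniform in $\{1,\dots,N\}$,*

$$\mathbb P\bigl(\bar\varepsilon_m\ge e^{-t}\bigr)\ge\frac{c\,t}{\log N}\qquad\text{for }C\le t\le\log N .$$

The proof is in Appendix D. For constant $t$, the theorem says that in expectation at least $cN/\log N$ classes have error bounded away from zero. For $t$ proportional to $\log N$, it excludes every polynomial rate. Theorems 4–6 therefore give the following classification.

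**Corollary 7.** *For random orbits and a kernel with factorial decay, the following are equivalent:*

1. *$G$ is generated by reflections.*
2. *For some $\delta>0$, $\mathbb P(\bar\varepsilon_m\le N^{-\delta})\to1$ as $N\to\infty$, with $m$ uniform in $\{1,\dots,N\}$.*

*If $\beta>1$, they are also equivalent to $\bar\varepsilon_m\to0$ almost surely.*

A pixel permutation is a reflection only when it exchanges two pixels and fixes the rest. On square images of side at least three, the groups generated by cyclic translations, by a quarter-turn or by the left-right flip all fall under Theorem 6.

### 4.6 Extension to Arbitrary Labels and Several New Classes

So far we have controlled the output assigned to one new class. For the other outputs, $\varepsilon_m(g)$ is only a relative error. A faster decay removes this restriction. Let $I_\ell$ be the dimension of the space of $G$-invariant polynomial functions of degree at most $\ell$ on $S$, so that $I_\ell\asymp\ell^n$.

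**Theorem 8.** *Let $a_\ell=e^{-\ell^3}$ and $G=W$. Almost surely, the following holds for all large $\ell$ and all $I_{\ell-1}\le m<m'\le I_\ell$. Give the first $m'$ classes arbitrary labels in $[-1,1]$. Train on $X_m$ and on any nonempty set of poses from each of the classes $m+1,\dots,m'$. Then the error at every point of $X_{m'}$ is at most $e^{-c\ell^2}$.*

The proof is in Appendix E. The choice $m'=m+1$ is allowed for every large $m$. With one-hot labels, this single kernel therefore classifies every pose of every sufficiently late class correctly from one example, whatever the reflection group.

## 5 Discussion

**A frozen kernel can use a symmetry that was not built into it.** Conditioning on complete orbits removes the low-degree functions from the model. For a reflection group, the cheapest remaining functions are invariant, with a growing advantage. For other groups, the proof of Theorem 6 shows that the invariant part has no growing advantage in geometric mean over classes.

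**The mechanism is expensive.** The rate $N^{-\beta/(d-1)}$ is sharp and is slow in high dimension. We also use exact interpolation with very ill-conditioned matrices. We make no claim about a fixed ridge penalty, finite training time, or ReLU kernels, which do not have factorial decay.

**Several questions remain open.** For the Gaussian kernel, we prove convergence for a typical class but not almost surely along the whole sequence. Theorem 6 gives constant error for a fraction $c/\log N$ of the classes, and we do not know whether a constant fraction always fails. We also do not know whether the converse holds for dot-product kernels with arbitrary coefficients.

## Appendix A. Polynomials at Random Points

Let $P$ be the algebra of polynomial functions on $S$, and let $P_\ell$ consist of those of degree at most $\ell$. A superscript $\Gamma$ denotes the invariants of a subgroup $\Gamma\le G$.

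As a representation, $P_\ell$ is the sum of the spaces of homogeneous polynomials of degrees $\ell$ and $\ell-1$. Its character $\chi_\ell$ therefore satisfies

$$\sum_{\ell\ge0}\chi_\ell(g)t^\ell=\frac{1+t}{\det(1-tg)} .$$

For $g\ne1$, all poles lie on the unit circle and have order at most $n$. If $g$ is also not a reflection, this remains true after division by $1-t$. Hence

$$\dim P_\ell^\Gamma=\frac{\dim P_\ell}{|\Gamma|}+O(\ell^{n-1}),\qquad \sum_{j\le\ell}\chi_j(g)=O(\ell^{n-1})\quad\text{for }g\notin R\cup\{1\}. \tag{3}$$

Here $\dim P_\ell=\binom{\ell+n}{n}+\binom{\ell+n-1}{n}$.

Let $k_L=\sum_{\ell\le L}a_\ell(x\cdot y)^\ell$. Its RKHS is $P_L$, with a norm $\|\cdot\|_L\ge\|\cdot\|_H$. For all our kernels $a_{\ell+1}/a_\ell\to0$, so $\sum_{j\ge\ell}a_j\le Ca_\ell$.

We use two standard facts. First, $h\preceq h'$ means that $h'-h$ is positive semidefinite, and it holds exactly when the RKHS of $h$ embeds contractively in that of $h'$. Second, for a Gram matrix $K$, the entry $(K^{-1})_{zz}$ is the least squared norm of a function equal to $1$ at $z$ and $0$ at the other points.

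**Lemma 9.** *Let $0\ne f\in P_\ell$ with $\ell\ge1$.*

1. *The function $f$ has a polynomial representative of degree at most $\ell$ whose coefficients have absolute sum at most $C^\ell\|f\|_\infty$. Consequently $\|f\|_L^2\le C^\ell\|f\|_\infty^2/a_\ell$ for all $L\ge\ell$.*
2. *For $z=gx_m$ and $t\ge0$, we have $\mathbb P(|f(z)|\le e^{-2\ell t}\|f\|_\infty)\le Ce^{-t}$. In particular, $\mathbb E\log|f(z)|\ge\log\|f\|_\infty-C\ell$.*

*Proof.* The harmonic extension of $f$ has degree at most $\ell$ and is bounded by $\|f\|_\infty$ on the ball. Expanding it in products of Chebyshev polynomials on an inscribed cube gives the coefficient bound. A monomial of degree $j\le\ell$ has squared norm at most $1/a_j\le C/a_\ell$.

The Turán–Remez inequality (Nazarov, 1993) states that $\|p\|_\infty\le(C/|E|)^{2\ell}\sup_E|p|$ for a trigonometric polynomial $p$ of degree $\ell$ and a measurable subset $E$ of the circle. Apply it on each great circle through a maximizer of $|f|$, and integrate in polar coordinates. The polar Jacobian and the density of $z$ are bounded. ∎

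To isolate a point $z$ within its orbit, we use

$$\pi_z(y)=\prod_{g\ne1}(z-gz)\cdot(y-gz),\qquad \Delta(z)=\pi_z(z)=\prod_{g\ne1}|z-gz|^2 .$$

The polynomial $\pi_z$ has bounded degree and coefficients, and it vanishes on $Gz\setminus\{z\}$.

**Conventions through Appendix D.** Assume factorial decay, so that $\log(1/a_\ell)=\beta\ell\log\ell+O(\ell)$. Fix a large $N$ and set

$$r=N^{1/n},\qquad r_m=\min\{\ell:\dim P_\ell>|G|m\}.$$

Then $r_m\asymp r$ for $N\le m\le2N$.

The letter $\xi$ denotes a nonnegative random variable with $\mathbb E\xi\le C$, which may change from line to line. By Lemma 9, $\bigl|\log|p(gx_m)|\bigr|$ is such a variable for every fixed nonzero $p\in P$.

**Lemma 10 (Truncation).** *There are an integer $L$ with $r_{2N}\le L\le Cr$ and a random $\Theta\ge1$ with $\mathbb E\log\Theta\le C$ such that the Gram matrices of $k$ and $k_L$ on $X_{2N}$ satisfy $K\preceq\Theta K_L$.*

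*Proof.* Take $L\ge r_{2N}+|G|$. For $z=gx_m$, choose $f\in P_{r_{2N}}$ with $\|f\|_\infty=1$ that vanishes on the other $2N-1$ orbits and depends only on their seeds. Then $f\pi_z$ vanishes on $X_{2N}\setminus\{z\}$ and is almost surely nonzero at $z$. So $K_L$ is invertible, and

$$(K_L^{-1})_{zz}\le e^{Cr\log r}\bigl(f(z)\Delta(z)\bigr)^{-2}.$$

Lemma 9 and a union bound give a constant $C_1$, independent of $L$, such that

$$\mathbb P\bigl(\lambda_{\min}(K_L)<e^{-C_1r(\log r+t)}\bigr)\le e^{-t}\qquad(t\ge0).$$

If $L$ is a sufficiently large constant multiple of $r$, rounded up, then $\|K-K_L\|\le CNa_L\le e^{-2C_1r\log r}$. Put $\Theta=1+\|K-K_L\|/\lambda_{\min}(K_L)$. Then $\mathbb P(\Theta>1+e^{C_1rt})\le e^{-t}/r$, which gives $\mathbb E\log\Theta\le\log2+C_1$. ∎

Let $p$ be a polynomial of degree at most $j$, with $j$ and the coefficients bounded by constants. By Cauchy–Schwarz, $p(x)p(y)\preceq C\sum_{i\le j}(x\cdot y)^i$. Multiplying by $k_L$ and comparing Taylor coefficients gives

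$$p(x)p(y)\,k_L(x,y)\preceq Cr^{\beta j}k_{L+j}(x,y). \tag{4}$$

The same holds for any truncation degree $O(r)$.

Write $[p]$ for the diagonal matrix of values of $p$. Lemma 10 and (4) give $[p]K[p]\preceq C\Theta r^{\beta j}K$. For a vector $u$ on $Gx_m$, the number $u^\top\Sigma_mu$ is the minimum of $w^\top Kw$ over extensions $w$ of $u$ supported on $X_m$. Since $[p]w$ extends $[p]u$, we obtain

$$[p]\,\Sigma_m\,[p]\preceq C\Theta r^{\beta j}\,\Sigma_m\qquad(m\le2N). \tag{5}$$

This holds simultaneously for all such $p$.

Set $L'=L+j_0$, where $j_0\ge1$ is a constant at least as large as the degrees $b_j$ in Appendix D. Define

$$U_m=\max\bigl\{\|f\|_\infty^2:\ f\in P_{L'},\ \|f\|_{L'}\le1,\ f|_{X_m}=0\bigr\}.$$

**Lemma 11.** *There is a deterministic $M\in[N,2N)$ with $\mathbb E\log^+(U_M/a_{r_M})\le Cr$.*

*Proof.* Let $0\le m<2N$. Some nonzero element of $P_{r_m}$ vanishes on $X_m$. By Lemma 9,

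$$\log(U_m/a_{r_m})\ge-Cr. \tag{6}$$

Let $f$ attain $U_m$, chosen as a function of the first $m$ seeds. For $z\in Gx_{m+1}$, the function $f\pi_z$ lies in $H_{m+1}$, and its squared norm is at most $r^C$ by (4). Thus $(\Sigma_{m+1}^{-1})_{zz}\le r^C(f(z)\Delta(z))^{-2}$. Hadamard's inequality and Lemma 9 give

$$\mathbb E\log\det\Sigma_{m+1}\ge|G|\,\mathbb E\log U_m-Cr .$$

The terms of $k$ of degree below $r_m$ have total rank at most $|G|m$. Every eigenvalue of $K$ beyond the largest $|G|m$ is therefore at most $CNa_{r_m}$. Hence

$$\sum_{m<2N}\log\det\Sigma_{m+1}=\log\det K\le|G|\sum_{m<2N}\log(CNa_{r_m}).$$

Since $\log N\le Cr$, it follows that $\sum_{m<2N}\mathbb E\log(U_m/a_{r_m})\le CNr$. By (6), the same holds with $\log^+$. Now average over $m\in[N,2N)$. ∎

We fix this $M$ from now on.

## Appendix B. Comparison of Gram Determinants

Fix a subgroup $\Gamma\le G$ and a subspace $\mathcal N\subset P^\Gamma$ that is stable under multiplication by $P^G$. Set

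$$e_\ell=\dim P_\ell^\Gamma-\dim(\mathcal N\cap P_\ell).$$

Constants here may depend on $\mathcal N$. We will use finitely many choices, all determined by $G$.

**Lemma 12.** *There are functions $u_i\in P^\Gamma_{\ell_i}$ and linear functionals $\varphi_i$ on $P^\Gamma$, vanishing on $\mathcal N$, such that $\varphi_i(u_j)=\delta_{ij}$ and $\#\{i:\ell_i\le\ell\}=e_\ell$. They satisfy*

$$\|u_i\|_\infty\le C^{\ell_i+1},\qquad |\varphi_i(f)|\le C^{\ell+1}\|f\|_\infty\quad(f\in P_\ell^\Gamma).$$

*Proof.* By the Hilbert–Noether theorem, the algebra $\mathbb R[x]^G$ has homogeneous generators $\theta_1,\dots,\theta_a$ of positive degree. Also, $\mathbb R[x]$ has homogeneous generators $\psi_1,\dots,\psi_b$ as a module over it.

Consider the free module over $\mathbb R[y_1,\dots,y_a]$ with basis $E_1,\dots,E_b$. Give $y^\gamma E_i$ the degree of $\theta^\gamma\psi_i$. Let $\Pi$ send it to the $\Gamma$-average of $\theta^\gamma\psi_i$, restricted to $S$. Call the absolute sum of the coefficients of an element its *size*.

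Each product of a coordinate and a $\psi_i$ is a fixed homogeneous combination of products $\theta^\gamma\psi_{i'}$. By induction, a monomial of degree $\ell$ in $x$ is such a combination of size at most $C^{\ell+1}$. By Lemma 9, every $f\in P_\ell^\Gamma$ thus has a preimage under $\Pi$ of degree at most $\ell$ and size at most $C^{\ell+1}\|f\|_\infty$.

Order the monomials $y^\gamma E_i$ by degree, then lexicographically in $\gamma$, then by $i$. Take a finite Gröbner basis of the submodule $\Pi^{-1}(\mathcal N)$. The *standard* monomials, those divisible by none of its leading monomials, form a basis of the quotient (Eisenbud, 1995, Chapter 15). Let $u_i$ be their images under $\Pi$, let $\ell_i$ be their degrees, and let $\varphi_i$ be the corresponding coordinates on $P^\Gamma/\mathcal N$. Reduction never increases degree, which gives the count $e_\ell$. The bound on $u_i$ is immediate.

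It remains to bound $\varphi_i$. For a large integer $Q$, define the weight

$$\omega(y^\gamma E_i)=Q^{a+1}\deg(y^\gamma E_i)+\sum_{j=1}^aQ^{a+1-j}\gamma_j+i .$$

In each element of the Gröbner basis, the leading monomial has strictly the largest weight. This persists after multiplication by a monomial. A reduction step therefore replaces a nonstandard monomial by a combination, of size at most $C$, of monomials of smaller weight. By induction, the normal form of a monomial has size at most $C^\omega$. Finally, $\omega\le C(\deg+1)$. ∎

Let $k^\Gamma(x,y)=|\Gamma|^{-1}\sum_{\gamma\in\Gamma}k(x,\gamma y)$ be the reproducing kernel of the $\Gamma$-invariant functions, and define $k_L^\Gamma$ likewise. Let $Y$ contain one point from each $\Gamma$-orbit in $X_M$. We write $h(Y)$ for the Gram matrix of a kernel $h$ on $Y$.

**Lemma 13 (Comparison).** *Suppose $e_\ell=O(\ell^{n-1})$. Let $h\preceq k_{L'}^\Gamma$ be a positive semidefinite kernel whose RKHS is contained in $\mathcal N$. Then*

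$$\log\det k^\Gamma(Y)\ge\log\det h(Y)+\beta\log r\sum_{\ell<r_M}e_\ell-N\xi .$$

*Proof.* Work in the Hilbert space $(P^\Gamma_{L'},\|\cdot\|_{L'})$. Let $\mathcal E$ be the family of evaluations at $Y$. Let $\Phi$ be the family of the $e=e_{r_M}$ functionals $\varphi_i$ with $\ell_i\le r_M$. Computing the Gram determinant of $\mathcal E\cup\Phi$ in two orders gives

$$\operatorname{Gram}(\mathcal E)\operatorname{Gram}(\Phi|_{\ker\mathcal E})=\operatorname{Gram}(\Phi)\operatorname{Gram}(\mathcal E|_{\ker\Phi}).$$

We bound the four factors.

- We have $\operatorname{Gram}(\mathcal E)=\det k^\Gamma_{L'}(Y)\le\det k^\Gamma(Y)$.
- Functions in $\ker\mathcal E$ vanish on $X_M$. Lemma 12 and Hadamard's inequality give $\operatorname{Gram}(\Phi|_{\ker\mathcal E})\le(e^{Cr}U_M)^e$.
- The RKHS of $h$ embeds contractively in $\ker\Phi$, so $\operatorname{Gram}(\mathcal E|_{\ker\Phi})\ge\det h(Y)$.
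- Since $\varphi_i(u_j)=\delta_{ij}$, we have $\operatorname{Gram}(\Phi)\ge\prod_i\|u_i\|_{L'}^{-2}\ge\prod_i(e^{-Cr}a_{\ell_i})$, by Lemmas 9 and 12.

For $\ell\le r_M$, factorial decay gives

$$\frac{a_\ell}{a_{r_M}}\ge e^{-Cr}\Bigl(\frac{r_M!}{\ell!}\Bigr)^\beta\ge e^{-Cr}r^{\beta(r_M-\ell)} .$$

Also, $\sum_i(r_M-\ell_i)=\sum_{\ell<r_M}e_\ell$. Together these prove the claim with the error term $e\cdot\bigl(Cr+\log^+(U_M/a_{r_M})\bigr)$. Since $e\le CN/r$, Lemma 11 bounds this term by $N\xi$. ∎

These determinants factor over classes. If $Z$ is a centered Gaussian process with covariance $k$, its $\Gamma$-average $Z^\Gamma$ is independent of $Z-Z^\Gamma$. Conditioning on $X_{m-1}$ acts on the two parts separately. Hence

$$\det k^\Gamma(Y)=\prod_{m\le M}\det\Sigma_m^\Gamma , \tag{7}$$

where $\Sigma_m^\Gamma$ is the posterior covariance of $Z^\Gamma$ on $Y\cap Gx_m$. In particular, $\Sigma_m^G=v_m$. When $|\Gamma|=2$, the same factorization holds for the odd part $Z-Z^\Gamma$.

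## Appendix C. Proof of Theorem 5

**Comparing even and odd functions.** Fix $s\in R$. Put $\alpha=\alpha_s$, $\Gamma=\{1,s\}$ and $q=|G|/2$. Write

$$k^\pm(x,y)=\tfrac12\bigl(k(x,y)\pm k(x,sy)\bigr),$$

and let $\Sigma_m^\pm$ be the corresponding $q\times q$ posterior covariances. Take

$$\mathcal N=\alpha^2P^\Gamma,\qquad h(x,y)=c\,r^{-\beta}\alpha(x)\alpha(y)\,k_L^-(x,y).$$

Averaging (4) over $\Gamma$ in both variables shows that $h\preceq k_{L'}^+$ for small $c$. Odd polynomials are divisible by $\alpha$, so the RKHS of $h$ lies in $\mathcal N$.

Let $x'$ denote the $n$ coordinates of the hyperplane $\{\alpha=0\}$. On $S$ we have $\alpha^2=1-|x'|^2$, so $P_\ell^\Gamma$ is the space of polynomials of degree at most $\ell$ in $x'$. It follows that

$$e_\ell=\dim P^\Gamma_\ell-\dim P^\Gamma_{\ell-2}=\dim P_\ell-\dim P_{\ell-1}.$$

Thus $e_\ell=O(\ell^{n-1})$, and $\sum_{\ell<r_M}e_\ell=\dim P_{r_M-1}=2qM+O(r^{n-1})$.

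By Lemmas 9 and 10,

$$\log\det h(Y)\ge\log\det k^-(Y)-\beta qM\log r-N\xi .$$

Apply Lemma 13 and (7). Since $r^{n-1}\log r\le N$, we get

$$\sum_{m\le M}\log\frac{\det\Sigma_m^-}{\det\Sigma_m^+}\le-\beta qM\log r+N\xi. \tag{8}$$

**From determinants to matrices.** Applying (5) with $p=\alpha$ to odd vectors gives

$$[\alpha]\Sigma_m^+[\alpha]\preceq A\,\Sigma_m^-,\qquad A=C\Theta r^\beta\ge r^\beta .$$

The generalized eigenvalues of $A\Sigma_m^-$ relative to $[\alpha]\Sigma_m^+[\alpha]$ are therefore all at least one. Each is then at most their product, which we call $B_{m,s}$. Hence

$$\Sigma_m^-\preceq r^{-\beta}B_{m,s}\,[\alpha]\Sigma_m^+[\alpha].$$

In the sum $\sum_{m\le M}\log B_{m,s}$, the contribution $\beta qM\log r$ from $A$ cancels the main term of (8). The sum is thus at most $N\xi$. Setting $B_m=\prod_{s\in R}B_{m,s}\ge1$, we have

$$\frac1N\sum_{m\le N}\mathbb E\log B_m\le C. \tag{9}$$

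Now fix the seeds, and let $Z$ be a centered Gaussian vector on $Gx_m$ with covariance $\Sigma_m$. The vector $\partial_sZ$ is even, and its covariance on representatives is $[\alpha]^{-1}\Sigma_m^-[\alpha]^{-1}$. The even part of $Z$ has covariance at most $\Sigma_m$. Therefore

$$\partial_s\Sigma_m\partial_s^\top\preceq r^{-\beta}B_m\,\Sigma_m\qquad(s\in R). \tag{10}$$

**One-shot error.** By (10), $\operatorname{Var}(Z(y)-Z(sy))\le4r^{-\beta}B_m\sigma_m^2$ throughout the orbit. Also, $\operatorname{Var}(Z(x_m)-Z(gx_m))=2\sigma_m^2\varepsilon_m(g)$. Writing $g\in W$ as a product of reflections gives

$$\varepsilon_m(g)\le Cr^{-\beta}B_m .$$

For the lower bound, put $x=x_m$ and $p(y)=y\cdot(x-gx)/|x-gx|$. Then $p(x)=-p(gx)=|x-gx|/2$. Testing (5) on the vector $\delta_x-\delta_{gx}$ gives

$$\tfrac14|x-gx|^2\bigl(2-\varepsilon_m(g)\bigr)\le C\Theta r^\beta\varepsilon_m(g).$$

Hence $\varepsilon_m(g)\ge c\,|x-gx|^2\,\Theta^{-1}r^{-\beta}$. These two bounds, with (9) and Lemmas 9 and 10, prove the first assertion.

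**Spectral error.** Let $G=W$. We use two classical facts about finite real reflection groups (Chevalley, 1955; Hiller, 1982, Chapters II and IV).

- The ring $\mathbb R[x]$ is a free module over its invariants, with a homogeneous basis $p_1,\dots,p_{|G|}$ of degrees at most $|R|$.
- The product of the $|R|$ divided differences along a reduced word for the longest element is a nonzero constant multiple of the operator
$$f\longmapsto\Bigl(\prod_{s\in R}\alpha_s\Bigr)^{-1}\sum_{g\in G}\det(g)\,f\circ g .$$

By Proposition 3, $\varepsilon_m^{\rm sp}\asymp\lambda_{\min}(\Sigma_m)/v_m$.

Apply the product in the second fact to $Z$. The result is a constant vector $\zeta\mathbf1$. Since $|\alpha_s|\le1$, we have $\operatorname{Var}\zeta\ge c\lambda_{\min}(\Sigma_m)$. Iterating (10) gives

$$\operatorname{Var}(\zeta)\,\mathbf1\mathbf1^\top\preceq(r^{-\beta}B_m)^{|R|}\,\Sigma_m .$$

Testing on $\mathbf1$ yields $\varepsilon_m^{\rm sp}\le C(r^{-\beta}B_m)^{|R|}$.

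Conversely, the $p_j$ span all functions on an orbit of size $|G|$. The matrix $T(x)=(p_j(gx))_{g,j}$ thus has a determinant that is a nonzero element of $P$. Since $\Sigma_m\succeq v_m\mathbf1\mathbf1^\top$, summing (5) over the $p_j$ gives

$$v_m\,T(x_m)T(x_m)^\top\preceq C\Theta r^{\beta|R|}\,\Sigma_m .$$

The entries of $T$ are bounded, so $\varepsilon_m^{\rm sp}\ge c\,(\det T(x_m))^2\,\Theta^{-1}r^{-\beta|R|}$. Again (9) and Lemmas 9 and 10 finish the proof. ∎

## Appendix D. Proof of Theorem 6

Take $\Gamma=W$ and $q=[G:W]\ge2$. Let $g_1,\dots,g_q$ represent the cosets of $W$, and take $Y=\{g_ix_m:i\le q,\ m\le M\}$. We compare the $W$-invariant functions with $q$ copies of the $G$-invariant functions.

**Choosing multipliers.** The ring of leading forms of $P$ is $\mathcal A=\mathbb R[x]/(|x|^2)$. It is a graded domain, because $|x|^2$ is irreducible over $\mathbb R$ for $d\ge2$. The group $G$ acts faithfully on its fraction field $\mathbb F$, so $[\mathbb F^W:\mathbb F^G]=q$.

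Every element of $\mathbb F^W$ can be written with a $G$-invariant denominator. Hence $\mathbb F^W$ has a basis over $\mathbb F^G$ consisting of homogeneous elements of $\mathcal A^W$. By averaging, lift them to homogeneous $W$-invariant polynomials $p_1,\dots,p_q$, of degrees $b_1,\dots,b_q$.

Let $T(x)=(p_j(g_ix))_{i,j}$. Distinct field embeddings are linearly independent, so $\det T$ is a nonzero homogeneous polynomial. In particular, it is nonzero in $P$. Set

$$\mathcal N=\sum_jp_jP^G,\qquad h(x,y)=c\sum_jr^{-\beta b_j}p_j(x)p_j(y)\,k_L^G(x,y).$$

The RKHS of $h$ lies in $\mathcal N$. Average (4) over $W$ and use $k_L^G\preceq k_L^W$. This gives $h\preceq k_{L'}^W$ for small $c$.

The matrix $h(Y)$ is congruent, by the block-diagonal matrix with blocks $T(x_m)$, to

$$k_L^G(\{x_1,\dots,x_M\})\otimes\operatorname{diag}(c\,r^{-\beta b_j}).$$

Lemmas 9 and 10, together with (7), now give

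$$\log\det h(Y)\ge q\sum_{m\le M}\log v_m-\beta M\log r\sum_jb_j-N\xi. \tag{11}$$

**Counting dimensions.** The leading forms of the $p_j$ are independent over $\mathcal A^G$. Top-degree terms therefore cannot cancel in a sum $\sum_jp_jf_j$ with $f_j\in P^G$. Thus $\mathcal N\cap P_\ell=\bigoplus_jp_jP^G_{\ell-b_j}$, and (3) gives $e_\ell=O(\ell^{n-1})$.

The character formula gives

$$\dim P^W_\ell-q\dim P^G_\ell=-\frac1{|W|}\sum_{g\in G\setminus W}\chi_\ell(g).$$

Consequently,

$$\sum_{\ell<r_M}e_\ell=-\frac1{|W|}\sum_{g\in G\setminus W}\ \sum_{\ell<r_M}\chi_\ell(g)+\sum_j\ \sum_{r_M-b_j\le\ell<r_M}\dim P_\ell^G .$$

*No element of $G\setminus W$ is a reflection.* By (3), the first term is $O(r^{n-1})$. Each dimension in the second term is $M+O(r^{n-1})$. Hence

$$\sum_{\ell<r_M}e_\ell=M\sum_jb_j+O(r^{n-1}).$$

The gain in Lemma 13 thus cancels the loss in (11), leaving

$$\sum_{m\le M}\log\frac{\det\Sigma_m^W}{v_m^q}\ge-N\xi. \tag{12}$$

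**From determinants to errors.** The group $G$ permutes the $W$-orbits in $Gx_m$ transitively and preserves $\Sigma_m^W$. So the constant vector is an eigenvector of $\Sigma_m^W$, with eigenvalue $qv_m$. The trace is at most $q\sigma_m^2$, so every other eigenvalue is at most $q(\sigma_m^2-v_m)$. Define

$$\nu_m=\frac{\sigma_m^2-v_m}{v_m}=\frac{\bar\varepsilon_m}{1-\bar\varepsilon_m}.$$

Then $\det\Sigma_m^W\le q^qv_m^q\nu_m^{q-1}$, and (12) implies

$$\frac1M\sum_{m\le M}\log\nu_m\ge-\xi. \tag{13}$$

Suppose $\bar\varepsilon_m\to0$ on an event of positive probability. The left side of (13) then tends to $-\infty$ on that event. But (13) holds along a deterministic sequence $M\to\infty$, with $\mathbb E\xi\le C$ throughout. This contradicts Markov's inequality and proves the first assertion.

For the second, apply (5) with $p=\pi_{x_m}$ and test on $\mathbf1$. This gives $\Delta(x_m)^2\sigma_m^2\le C\Theta r^{\beta|G|}v_m$. Hence

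$$\log\nu_m\le C\log N+\xi_m,\qquad \xi_m\ge0,\quad\mathbb E\xi_m\le C .$$

For $t\ge1$, the inequality $\bar\varepsilon_m<e^{-t}$ implies $\log\nu_m\le-t+\log2$. Let $F$ be the expected fraction of indices $m\le M$ with $\bar\varepsilon_m\ge e^{-t}$. Taking expectations in (13) gives

$$-C\le-t+F\,(t+C\log N).$$

So $F\ge ct/\log N$ whenever $t$ lies between a large constant and $2\log N$. Since $N\le M<2N$, applying this with $\lfloor N/2\rfloor$ in place of $N$ proves the theorem. ∎

## Appendix E. Proof of Theorem 8

In this appendix, $Q$ denotes a quantity of the form $e^{C\ell\log\ell}$, where $C$ may increase from line to line.

**Interpolation at the seeds.** Let $V\subset P_\ell$ be a deterministic subspace of dimension $J$. For each $i\le J$, choose $f_i\in V$ with $\|f_i\|_\infty=1$ that vanishes at the other seeds among $x_1,\dots,x_J$ and depends only on them.

By Lemma 9 and a union bound, $\min_i|f_i(x_i)|\ge1/Q$ with probability at least $1-\ell^{-2}$. On this event, the functions $f_i/f_i(x_i)$ form a Lagrange basis. Thus $V$ interpolates arbitrary values at these seeds, and

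$$\|f\|_\infty\le Q\max_{i\le J}|f(x_i)|\qquad(f\in V). \tag{14}$$

Choose $j=\lfloor c\ell\rfloor$ with $c$ small enough that $\dim P_j\le I_{\ell-1}$. By Borel–Cantelli, almost surely (14) holds for all large $\ell$ with $V=P_\ell^G$, $P_{\ell-1}^G$ and $P_j$. We work on this event.

For $f\in H$, split its least-norm extension by degree as $f_{\le i}+f_{>i}$. On $S$, Cauchy–Schwarz gives $\|f_{>i}\|_\infty\le C\sqrt{a_{i+1}}\,\|f\|$.

**Divided differences are small.** Let $f\in H_{m+1}$ with $\|f\|\le1$. At the first $m$ seeds, $f_{\le j}=-f_{>j}$. By (14) and Lemma 9,

$$\|f_{\le j}\|_H\le Q\sqrt{a_{j+1}/a_j}\le e^{-c\ell^2}.$$

The bound (1) applies to this kernel too. It shows that $\partial_s$ is bounded on $H$ and that $\|\partial_sf_{>j}\|_H\le e^{-c\ell^2}$. Hence $\eta_{m+1}\le e^{-c\ell^2}$. Writing $\sigma(x)^2=\kappa_{m+1}(x,x)$, inequality (2) becomes

$$|f(gx)-f(x)|\le e^{-c\ell^2}\sigma(x)\|f\|\qquad(f\in H_{m+1},\ g\in G). \tag{15}$$

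**The posterior variance is small.** If $f\in H$ is invariant, so is $f_{\le\ell-1}$. Applying (14) with $V=P^G_{\ell-1}$ gives

$$\|f\|_\infty\le Q\Bigl(\max_{i\le m}|f(x_i)|+\sqrt{a_\ell}\,\|f\|\Bigr). \tag{16}$$

Apply (16) to the $G$-average of a unit vector $f\in H_{m+1}$, and use (15). We get $|f(x)|\le Q\sqrt{a_\ell}+\sigma(x)/2$. Taking the supremum over $f$ yields $\sigma(x)\le Q\sqrt{a_\ell}$.

**The predictor.** Let $F_0$ be the predictor trained on $X_m$ alone. It is invariant. By (14) and Lemma 9, an element of $P^G_\ell$ fits the same labels with norm at most $Q/\sqrt{a_\ell}$. This bounds $\|F_0\|$, and (16) gives $\|F_0\|_\infty\le Q$.

Since $F_0\perp H_{m+1}$, the full predictor is $F_0+f$, where $f$ is the least-norm element of $H_{m+1}$ fitting the residuals at the newly observed poses. These residuals are constant on classes and bounded by $Q$. As $m'\le I_\ell$, an element of $P^G_\ell$ fits them and vanishes on $X_m$, with norm at most $Q/\sqrt{a_\ell}$. So $\|f\|\le Q/\sqrt{a_\ell}$.

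The predictor is exact at one pose or more of every class. By (15), its error at every other pose is at most

$$e^{-c\ell^2}\cdot Q\sqrt{a_\ell}\cdot\frac{Q}{\sqrt{a_\ell}}\le e^{-c'\ell^2}$$

for some $c'>0$ and all large $\ell$. ∎
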